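\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\h}{\mathtt{h}}
\newcommand{\kk}{\mathtt{k}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\fF}{\mathfrak{F}}
\newcommand{\fR}{\mathfrak{R}}
\newcommand{\dN}{\mathsf{d}_N}
\newcommand{\ep}{\epsilon}
\newcommand{\wh}{\widehat}

\begin{document}
\title{The optimal oracle inequality and the critical model size for point processes with mixing covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\it Summary}\quad
The intensity of a point process is estimated from $n$ periods of data by minimum contrast over a model of metric entropy $H$. The covariates are strongly mixing at a geometric rate with exponent $\gamma$. For this problem Gyotoku, Muni Toke and Yoshida proved an oracle inequality with leading constant $2$ and remainder $(H/n)(\log n)^2$, valid for $H\lesssim n/(\log n)^2$. We determine the optimal form of this inequality. The critical entropy is $H_*=2\gamma n/\log_2n$. If $H\le\theta H_*$ with $\theta<1$, the remainder is $(H/n)\log(e+n/H)$, and no estimator improves on this order. The leading constant can be any number above $1/(1-\theta)$, and no number below it. If $H\ge\theta H_*$ with $\theta>1$, the worst-case risk of every estimator is bounded away from zero. For sparse ReLU networks one logarithm is gained, and on a suitable finite family of these networks all logarithms disappear.

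\medskip
\noindent{\it Keywords and phrases}\quad Point process, oracle inequality, strong mixing, maximal correlation, minimax lower bound, deep learning.

\section{Point process with mixing covariates and the size of the model}

Let $N=(N^i)_{i\le\dN}$ be a counting process on a stochastic basis that satisfies the usual conditions. No two of its components jump together. Its intensity is $\lambda^*(X_t)$, where $X$ is a predictable process with values in a Borel subset $\mathcal X$ of a Euclidean space, and $\lambda^*$ is measurable with $\Lambda=\sup_x|\lambda^*(x)|<\infty$. We fix a period $\h>0$ and assume periodic stationarity: the segments $(X_t,N_t-N_s)_{s,t\in((j-1)\h,j\h)}$, $j\in\mathbb N$, form a stationary sequence. The pair $(X,N)$ is observed up to time $T=n\h$, with $n\ge2$.

This framework was introduced by Gyotoku, Muni Toke and Yoshida \cite{GMY} for limit order book data. They assume that $X$ is geometrically $\alpha$-mixing and bound the prediction error of a minimum contrast estimator over a model with covering number $\cN$. Their remainder is $n^{-1}(\log n)^2\log\cN$. The squared logarithm comes from the Bernstein inequality of Merlev\`ede, Peligrad and Rio \cite{MPR}. Three questions arise: what is the right remainder, what is the right leading constant, and how large may the model be? This paper answers them under the assumptions of \cite{GMY}.

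Rates for deep networks on compositional classes go back to Schmidt-Hieber \cite{SH}. Versions for dependent data include Kurisu et al.\ \cite{KFK} and Kengne and Wade \cite{KW}. For point processes, Yara and Terada \cite{YT} recently obtained a Hellinger oracle inequality that allows vanishing intensities, for independent replicates. Huang \cite{Huang} bounds the error of a count autoregression along the observed trajectory. For the square loss, Ziemann et al.\ \cite{ZTPM} move the effect of dependence into a burn-in time, under $\beta$-mixing and a comparability of norms on the class. On the probabilistic side, Adamczak \cite{Ad} has a Bernstein inequality with one logarithm for Markov chains, and Bryc and Dembo \cite{BD} show that geometric mixing does not give a large deviation principle. As far as we know, neither the optimal remainder over the whole range of $\cN$ nor the critical model size has been determined under geometric $\alpha$-mixing.

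We treat the noise by a martingale argument, so that mixing is needed only for a lower bound on nonnegative sums. This separation is in the spirit of Mendelson \cite{Men} and \cite{ZTPM}. The lower bound uses a dyadic recursion with gaps, an idea taken from the Cantor set construction of \cite{MPR}. To reach the critical constant, we convert strong mixing into a correlation bound off a small event, by Grothendieck's factorization theorem. The notion of $\rho$-mixing except on small sets appears in Bradley and Peligrad \cite{BP}; see also \cite[Section 2.4]{Br}. Alon et al.\ \cite{Alon} use Grothendieck's inequality in a similar way for graphs. The converse rests on the construction of a stationary, geometrically $\rho$-mixing binary sequence in which long runs are unusually likely.

Section \ref{sec:rate} states the oracle inequality, Section \ref{sec:dl} applies it to deep networks, and Section \ref{sec:opt} states the lower bounds. The proofs are in Sections \ref{sec:upper} and \ref{sec:lower}.

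\section{Rate of convergence of the prediction error}\label{sec:rate}

Let $\mathbb A$ be a family of measurable pairs $(a,b):\mathcal X\to\mathbb R^{\dN}\times\mathbb R$. It contains the model $\fF_T$ and the target $(a^*,b^*)$, which need not lie in $\fF_T$. As in \cite{GMY}, the contrast and the discrepancy are
\[
\Psi_T(a,b)=-\int_0^Ta(X_t)\cdot dN_t+\int_0^Tb(X_t)\,dt,\qquad
U^{(a,b)}=-\lambda^*\cdot(a-a^*)+(b-b^*).
\]
For $\sigma$-fields $\cB,\cB'$, let $\alpha(\cB,\cB')$ be the supremum of $|P[S\cap S']-P[S]P[S']|$ over $S\in\cB$ and $S'\in\cB'$. We use two conditions, with positive constants $K,\gamma,F,C_*$.
\begin{description}
\item[{[A1]}] $\alpha\big(\sigma[X_t;t\le j\h],\sigma[X_t;t\ge(j+g)\h]\big)\le Ke^{-\gamma g}$ for all $j,g\in\mathbb Z_+$.
\item[{[A2]}] Every $(a,b)\in\mathbb A$ satisfies $|a|\vee|b|\le F$ and $|a-a^*|^2\le C_*^2U^{(a,b)}$ on $\mathcal X$.
\end{description}
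The mixing condition of \cite{GMY} is [A1] with $K=1/\gamma$. Condition [A2] uses only part of the lower half of their compatibility condition.

\begin{example}\label{ex}
The likelihood corresponds to $a_i=\log\lambda^i$ and $b=\sum_i\lambda^i$. The ratio model corresponds to $a_i=\log(\lambda^i/\sum_j\lambda^j)$ and $b=0$. In both cases [A2] holds if all intensities take values in a fixed compact subset of $(0,\infty)$.
\end{example}

Introduce the mean and the empirical occupation measures
\[
\nu=\h^{-1}\int_0^\h P[X_t\in\cdot\,]\,dt,\qquad \nu_T=T^{-1}\int_0^T1_{\{X_t\in\cdot\}}\,dt .
\]
Let $(\wh a_T,\wh b_T)$ be an estimator with values in $\fF_T$, and let $\wh U_T$ be its discrepancy. The prediction error, the approximation error and the optimization error are
\begin{align*}
R_T&=E[\nu(\wh U_T)],\\
\cA_T&=\inf_{(a,b)\in\fF_T}\nu(U^{(a,b)})=\inf_{(a,b)\in\fF_T}\h^{-1}E[\Psi_\h(a,b)-\Psi_\h(a^*,b^*)],\\
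\Delta_T&=T^{-1}E\Big[\Psi_T(\wh a_T,\wh b_T)-\inf_{(a,b)\in\fF_T}\Psi_T(a,b)\Big].
\end{align*}
Equip $\mathbb A$ with a distance that dominates $(1+\Lambda)(\||a-a'|\|_\infty+\|b-b'\|_\infty)$, as the distance in \cite{GMY} does. Suppose that $\fF_T$ is covered by $\cN\ge2$ closed balls of radius $\delta\ge0$ with centers in $\mathbb A$. Put
\[
H=\log\cN,\qquad H_*(n)=\frac{2\gamma n}{\log_2n},\qquad \psi(x)=x\log\Big(e+\frac1x\Big).
\]

\begin{theorem}\label{thm:main}
Assume {\rm[A1]} and {\rm[A2]}. Let $0<\theta<1$ and $\kappa>1/(1-\theta)$. There is a constant $C_0$, depending only on $\theta,\kappa,K,\gamma,\h,\Lambda,\dN$ and $C_*$, such that
\begin{equation}\label{eq:main}
R_T\le\kappa(\Delta_T+\cA_T)+C_0\Big[(1+F)\frac Hn\log\Big(e+\frac nH\Big)+\delta\Big]
\end{equation}
whenever $H\le\theta H_*(n)$.
\end{theorem}

The proof is given in Section \ref{sec:upper}.

\begin{remark}
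Theorem 2.4 of \cite{GMY} states that, for fixed $\xi>0$,
\[
R_T\le2(\Delta_T+\cA_T)+C(1+F^2)\Big[\frac Hn(\log n)^2+\delta\Big]\quad\text{if }H\le\frac n{\xi(\log n)^2}.
\]
In that range $H/H_*(n)\to0$. So Theorem \ref{thm:main} contains this result, with $2$ replaced by any $\kappa>1$; bounded $n$ is trivial since $R_T\le2F(1+\Lambda)$. The factor $\log(e+n/H)$ is of order $\log n$ when $H\le n^{1-c}$, and falls to order $\log\log n$ for the largest models.
\end{remark}

\section{Application to deep networks}\label{sec:dl}

In this section $\dN=1$, $\mathcal X=[0,1]^d$ and $(a,b)=(f,e^f)$ with $|f|\le F_0$. We identify $(a,b)$ with $f$. Then $U^{(a,b)}\asymp(f-f^*)^2$, where $f^*=\log\lambda^*$.

Let $\cG$ be the class of \cite{SH}. Its elements are compositions $\mathsf g_q\circ\dots\circ\mathsf g_0$ of maps between fixed cubes. Each component of $\mathsf g_i$ depends on $t_i$ variables and lies in a $\beta_i$-H\"older ball of fixed radius. We take $F_0\ge1$ at least as large as this radius, and set
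\[
\beta_i^*=\beta_i\prod_{j>i}(\beta_j\wedge1),\qquad \phi_T=\max_iT^{-2\beta_i^*/(2\beta_i^*+t_i)}.
\]
Let $\mathcal D_T$ be the class of ReLU networks bounded by $F_0$, with parameters in $[-1,1]$, widths $\gtrsim T\phi_T$, and at most $s\asymp T\phi_T\log T$ nonzero parameters. The depth $L\lesssim T\phi_T$ is at least a sufficiently large multiple of $\log T$. We need two facts from \cite[inequality (26) and Lemma 5]{SH}, the second applied after inactive units are deleted. For large $T$,
\begin{equation}\label{eq:SH}
\sup_{f^*\in\cG}\inf_{f\in\mathcal D_T}\|f-f^*\|_\infty^2\lesssim\phi_T,\qquad
\log\cN(T^{-1},\mathcal D_T,\|\cdot\|_\infty)\lesssim T\phi_TL(\log T)^2 .
\end{equation}

\begin{theorem}\label{thm:dl}
Assume {\rm[A1]}. The following bounds hold for large $T$, uniformly in $f^*\in\cG$.
\begin{enumerate}
\item[(i)] If $\fF_T=\mathcal D_T$, then $R_T\le2\Delta_T+C\phi_TL(\log T)^3$.
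\item[(ii)] There is a finite family $\fF_T\subset\mathcal D_T$, depending only on $\cG$ and $\mathcal D_T$, for which $R_T\le C(\Delta_T+\phi_T)$.
\end{enumerate}
\end{theorem}

\begin{remark}
The rate in \cite[Theorem 3.1]{GMY} is $\phi_TL(\log T)^4$, which is at best $\phi_T(\log T)^5$. Part (ii) attains $\phi_T$ itself, the order of the lower bound of \cite{SH} for regression with independent data. The family in (ii) is a classical net sieve, and no claim is made about computation. The dependence of the covariates enters its risk only through a term of order $o(\phi_T)$; see Section \ref{sec:pfdl}.
\end{remark}

\section{Optimality of the bound}\label{sec:opt}

Fix $\h,K,\gamma>0$. Take $\dN=1$, $\mathcal X=[0,1]$ and the likelihood contrast, and let $\mathbb A$ consist of all intensities with values in $[1,2]$. Then [A2] holds with absolute constants. Let $\mathcal P$ be the set of periodically stationary laws that satisfy [A1] and have $\lambda^*\in\mathbb A$. Define
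\[
\fR(n,\cN)=\sup_{\fF\subset\mathbb A,\ \#\fF\le\cN}\ \inf_{\wh\lambda}\ \sup_{P\in\mathcal P:\ \lambda^*\in\fF}R_T .
\]
The infimum is over all estimators with values in the positive functions on $\mathcal X$, in $\fF$ or not. As before, $H=\log\cN$.

\begin{theorem}\label{thm:low}
\begin{enumerate}
\item[(i)] There is $c=c(K,\gamma)>0$ such that $\fR(n,\cN)\ge c\{\psi(H/n)\wedge1\}$ for all $n,\cN\ge2$.
\item[(ii)] Let $\theta>1$. For all large $n$, $H\ge\theta H_*(n)$ implies $\fR(n,\cN)\ge1/50$.
\item[(iii)] Let $0<\theta<1$ and $\kappa<1/(1-\theta)$. There are laws $P_T\in\mathcal P$ and families $\fF_T\subset\mathbb A$ with $\log\#\fF_T\le\theta H_*(n)$ such that every minimizer of $\Psi_T$ over $\fF_T$ satisfies $\liminf_{T\to\infty}(R_T-\kappa\cA_T)>0$.
\end{enumerate}
\end{theorem}

The proof is given in Section \ref{sec:lower}.

\begin{remark}
By Theorem \ref{thm:main} with $\delta=0$ and by (i), $\fR(n,\cN)\asymp\psi(H/n)$ throughout $H\le\theta H_*(n)$, for each $\theta<1$. As $H/H_*(n)$ passes from $1-\ep$ to $1+\ep$, the risk therefore jumps from order $\log\log n/\log n$ to order one. Part (iii) shows that \eqref{eq:main} fails for every $\kappa<1/(1-\theta)$. The boundary cases $\theta=1$ and $\kappa=1/(1-\theta)$ are not treated.
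\end{remark}

\section{Basic estimates and proofs of Theorems \ref{thm:main} and \ref{thm:dl}}\label{sec:upper}

\subsection{A lower tail estimate}

We consider sequences of random variables or vectors such that
\begin{equation}\label{eq:M}
\alpha\big(\sigma[Y_i;i\le j],\sigma[Y_i;i>j+g]\big)\le Ke^{-\gamma g}\qquad(j,g\in\mathbb Z_+).
\end{equation}
By [A1], this holds for the averages $Y_j=\h^{-1}\int_{(j-1)\h}^{j\h}f(X_t)\,dt$ of any bounded vector-valued function $f$. Put $v(\mu)=\mu^{-1}\log(e/\mu)$, a decreasing function on $(0,1]$.

\begin{lemma}\label{lem:tail}
Let $Y_1,\dots,Y_m\in[0,1]$ have common mean $\mu>0$ and satisfy \eqref{eq:M}. For $0<\ep<1$ there is $C_1=C_1(\ep,K,\gamma)\ge1$ such that
\[
P\Big[\sum_{j\le m}Y_j\le(1-\ep)m\mu\Big]\le C_1\exp\Big(-\frac m{C_1\{v(\mu)+\log m\}}\Big).
\]
\end{lemma}

\begin{proof}
Choose $q\in(0,1/2)$ with $2(2q)^{\ep/18}\le e^{-1}$. Then choose $A>0$ with $Ke^{-\gamma Ax}\le\frac14(2q)^{2x}$ for all $x\ge1$. Since $|\mathrm{Cov}[Y_i,Y_{i+g+1}]|\le\mu\wedge Ke^{-\gamma g}$, a sum of $\ell$ consecutive terms has variance at most $C\ell\mu\log(e/\mu)$.

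Let $\ell=\lceil C'v(\mu)+A\log_2m\rceil$, and form $M=\lfloor m/\ell\rfloor$ consecutive blocks of length $\ell$. Call a block bad if its sum is less than $(1-\ep/3)\ell\mu$. For large $C'$, each block is bad with probability at most $q$, by Chebyshev's inequality. We may assume $M\ge9/\ep$, since otherwise the claim holds for large $C_1$. As $(1-\ep/3)^3>1-\ep$, the event in the lemma forces at least $r=\lceil\ep M/3\rceil\ge3$ bad blocks.

Define $r_0=1$, $g_j=\lceil A2^j/\ell\rceil$ and $r_{j+1}=2r_j+g_j$. We claim that any $r_j$ given blocks are all bad with probability at most $\frac12(2q)^{2^j}$. This is true for $j=0$. Among $r_{j+1}$ blocks, the first $r_j$ and the last $r_j$ are separated by at least $A2^j$ indices. Hence the probability for $j+1$ is at most
\[
\tfrac14(2q)^{2^{j+1}}+Ke^{-\gamma A2^j}\le\tfrac12(2q)^{2^{j+1}},
\]
which proves the claim.

For $j\le\log_2m$ we have $2^{-j}r_j\le2+Aj/(2\ell)\le3$. Take $j$ with $3\cdot2^j\le r<6\cdot2^j$. Then any $r$ given blocks are all bad with probability at most $(2q)^{r/6}$. A union bound over the sets of blocks gives $2^M(2q)^{\ep M/18}\le e^{-M}$.
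\end{proof}

\subsection{A correlation bound off a small event}

We use the factorization form of Grothendieck's theorem \cite[Theorem 2.1]{Pi}, together with the fact that the real Grothendieck constant is less than $2$. It concerns a bilinear form $\Gamma$ on the real functions on two finite sets. If $|\Gamma(f,f')|\le c\|f\|_\infty\|f'\|_\infty$ for all $f,f'$, then there are probability measures $\pi,\pi'$ on these sets with $|\Gamma(f,f')|\le2c\|f\|_{L^2(\pi)}\|f'\|_{L^2(\pi')}$ for all $f,f'$.

\begin{lemma}\label{lem:gro}
Let $\cB,\cB'$ be finite $\sigma$-fields and $\eta>0$. There are $G\in\cB$ and $G'\in\cB'$, each of probability at least $1-\eta$, such that
\[
P[S\cap S']\le P[S]P[S']+8\eta^{-1}\alpha(\cB,\cB')\sqrt{P[S]P[S']}
\]
for all $S\in\cB$ and $S'\in\cB'$ with $S\subset G$ and $S'\subset G'$.
\end{lemma}

\begin{proof}
Apply the theorem to the covariance, viewed as a form on functions of the atoms, with $c=4\alpha(\cB,\cB')$. Let $G$ be the union of the atoms $z$ with $\pi(z)\le P[z]/\eta$. Then $P[G^c]\le\eta$, and $\pi(S)\le P[S]/\eta$ for $S\subset G$. Define $G'$ in the same way and take $f=1_S$, $f'=1_{S'}$.
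\end{proof}

\subsection{A uniform lower bound for the empirical means}

\begin{lemma}\label{lem:key}
Let $Y_j=(Y_j^k)_{k\le\cN}\in[0,1]^\cN$, $1\le j\le n$, satisfy \eqref{eq:M}, with $E[Y_j^k]=\mu_k$ for all $j$. Put $\bar Y^k=n^{-1}\sum_jY_j^k$. If $\log2\le H\le\theta H_*(n)$ and $0<\omega<1-\theta$, then
\[
E\Big[\max_k(\omega\mu_k-\bar Y^k)_+\Big]\le C(\theta,\omega,K,\gamma)\,\psi(H/n).
\]
\end{lemma}

\begin{proof}
Write $\omega=1-\theta-2\ep$, and take $C_1$ from Lemma \ref{lem:tail} for this $\ep$. Set
\[
\zeta=\frac\ep{4\gamma},\qquad A=8C_1\vee\frac{32C_1^2}\zeta,\qquad u_0=A\psi(H/n).
\]
The left-hand side in the lemma is at most $1$, so we may assume that $n$ is large and $u_0<1$. For $u_0\le u\le1$ we have $\log(e/u)\le2\log(e+n/H)$, and hence
\begin{equation}\label{eq:v}
\frac1{v(u)}\ge\frac{AH}{2n}\cdot\frac u{u_0}.
\end{equation}
Let $\Omega(u)$ be the event that $\bar Y^k\le\omega\mu_k$ for some $k$ with $\mu_k\ge u$. The expectation is at most $u_0+\int_{u_0}^1P[\Omega(u)]\,du$.

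If $H\le n/(4C_1\log n)$, then Lemma \ref{lem:tail}, \eqref{eq:v} and a union bound give
\[
P[\Omega(u)]\le C_1e^{-Hu/u_0}+C_1e^{-n/(4C_1\log n)}.
\]
The integral is $O(u_0+1/n)$, as required. From now on let $H>n/(4C_1\log n)$. It suffices to prove $P[\Omega(u_0)]\le3/n$. We consider only indices $k$ with $\mu_k\ge u_0$. For these, $v(\mu_k)\le8C_1A^{-1}\log n$ by \eqref{eq:v}.

\smallskip
{\it Step 1: the initial scale.} For an interval $I\subset\{1,\dots,n\}$, define the deficit
\[
D_k(I)=\sum_{i\in I}\big(1-\ep-Y_i^k/\mu_k\big).
\]
Each summand is at most $1$. Choose the integer $J\in[0,\log_2n]$ for which $H_0=2^{-J}H$ lies in $[(\log n)^2,2(\log n)^2)$. Put
\[
r_0=\lceil\zeta H_0\log_2n\rceil,\qquad p_j=(2n)^{-1}\exp(-2^jH_0).
\]
If $D_k(I)\ge r_0$, then $I$ has length at least $r_0$. Fix a partition of such an $I$ into intervals with lengths in $[r_0,2r_0)$. One of them must have a nonnegative deficit. Since $\log(2r_0)=O(\log\log n)$, Lemma \ref{lem:tail} and the choice of $A$ give
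\begin{equation}\label{eq:base}
P[D_k(I)\ge r_0]\le nC_1e^{-2H_0}\le p_0 .
\end{equation}

{\it Step 2: the higher scales.} Let $g_j$ be the least nonnegative integer with $8Kn^5e^{-\gamma g_j}\le p_j$, and let $r_{j+1}=2r_j+g_j+1$. Since $g_j+1\le2^jH_0/\gamma+C\log n$,
\[
2^{-J}r_J\le r_0+C\log n+\frac{JH_0}{2\gamma}\le\Big(2\zeta+\frac1{2\gamma}\Big)H_0\log_2n .
\]
Therefore
\begin{equation}\label{eq:rJ}
r_J\le(1+\ep)\frac{H\log_2n}{2\gamma}\le(\theta+\ep)n .
\end{equation}

{\it Step 3: one exceptional event for all $k$.} Let $\cB_I$ be the finite $\sigma$-field generated by the events $\{D_k(I')\ge r_j\}$, for all $k$, all $j\le J$ and all intervals $I'\subset I$. For each pair of intervals with $I_1$ entirely to the left of $I_2$, apply Lemma \ref{lem:gro} to $\cB_{I_1},\cB_{I_2}$ with $\eta=n^{-5}$. Denote the resulting events by $G(I_1,I_2)$ and $G'(I_1,I_2)$. Let $G_I$ be the intersection of all these events over the pairs contained in $I$. Then $G_I\in\cB_I$, $G_I\subset G_{I'}$ for $I'\subset I$, and $P[G_{\{1,\dots,n\}}^c]\le2/n$.

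\smallskip
{\it Step 4: the recursion.} We show that
\begin{equation}\label{eq:rec}
P\big[\{D_k(I)\ge r_j\}\cap G_I\big]\le p_j\qquad\text{for all $k$, $I$ and $j\le J$.}
\end{equation}
The case $j=0$ is \eqref{eq:base}. Suppose $D_k(I)\ge r_{j+1}$. Let $I_1$ be the shortest initial segment of $I$ with $D_k(I_1)\ge r_j$, so that $D_k(I_1)<r_j+1$. Delete the next $g_j$ indices, and call the rest $I_2$. Then $D_k(I_2)\ge r_j$.

There are at most $n$ possible pairs $(I_1,I_2)$. The event in \eqref{eq:rec} for $j+1$ is thus covered by at most $n$ events $S\cap S'$, where
\begin{align*}
S&=\{D_k(I_1)\ge r_j\}\cap G_{I_1}\cap G(I_1,I_2),\\
S'&=\{D_k(I_2)\ge r_j\}\cap G_{I_2}\cap G'(I_1,I_2).
\end{align*}
By induction and Lemma \ref{lem:gro}, its probability is at most
\[
n\big(p_j^2+8Kn^5e^{-\gamma g_j}p_j\big)\le2np_j^2=p_{j+1}.
\]

On $\Omega(u_0)$, some $k$ has $D_k(\{1,\dots,n\})\ge(\theta+\ep)n$. By \eqref{eq:rJ} and \eqref{eq:rec}, $P[\Omega(u_0)]\le\cN p_J+2/n\le3/n$.
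\end{proof}

\subsection{The martingale part}

Let $(a_k,b_k)$, $k\le\cN$, be the centers of the cover, and put $U_k=U^{(a_k,b_k)}$. Let $\kk$ be the first index whose ball contains the estimator. The next lemma does not use mixing.

\begin{lemma}\label{lem:mart}
For $0<\ep<1$,
\[
(1-\ep)E[\nu_T(U_\kk)]\le\Delta_T+\cA_T+\dN\delta+\Big(2F+\frac{\Lambda C_*^2}\ep\Big)\frac HT .
\]
\end{lemma}

\begin{proof}
Put $f_k=a_k-a^*$ and $M_k=\int_0^Tf_k(X_t)\cdot(dN_t-\lambda^*(X_t)dt)$. Then
\begin{equation}\label{eq:dec}
\Psi_T(a_k,b_k)-\Psi_T(a^*,b^*)=T\nu_T(U_k)-M_k .
\end{equation}
Let $s=(2F+\Lambda C_*^2/\ep)^{-1}$ and $\varphi(x)=e^x-1-x$. Because there are no common jumps,
\[
\exp\Big(sM_k-\int_0^T\sum_i\varphi\big(sf_k^i(X_t)\big)\lambda^{*i}(X_t)\,dt\Big)
\]
is the terminal value of a positive local martingale starting at $1$. We have $\varphi(x)\le x^2$ for $|x|\le1$. By [A2], the integrand is therefore at most $s^2\Lambda C_*^2U_k\le s\ep U_k$. So $E[\exp\{s(M_k-\ep T\nu_T(U_k))\}]\le1$ for each $k$, and Jensen's inequality yields
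\begin{equation}\label{eq:off}
E\Big[\max_k\{M_k-\ep T\nu_T(U_k)\}\Big]\le H/s .
\end{equation}
Next, $|\Psi_T(a_\kk,b_\kk)-\Psi_T(\wh a_T,\wh b_T)|\le\delta(1+\Lambda)^{-1}(\sum_iN_T^i+T)$, and this bound has mean at most $\dN\delta T$. Finally, $E[\Psi_T(\wh a_T,\wh b_T)-\Psi_T(a^*,b^*)]\le T(\Delta_T+\cA_T)$. Insert these two estimates and \eqref{eq:off} into \eqref{eq:dec} at $k=\kk$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Choose $0<\omega<1-\theta$ and $0<\ep<1$ with $\omega(1-\ep)=1/\kappa$. We have $0\le U_k\le2F(1+\Lambda)$. Lemma \ref{lem:key}, applied to the period averages of $U_k/\{2F(1+\Lambda)\}$, gives
\[
\omega E[\nu(U_\kk)]\le E[\nu_T(U_\kk)]+CF(1+\Lambda)\psi(H/n).
\]
Also $R_T\le E[\nu(U_\kk)]+\delta$ and $H/T\le\h^{-1}\psi(H/n)$. Now \eqref{eq:main} follows from Lemma \ref{lem:mart}. \qed

\subsection{Proof of Theorem \ref{thm:dl}}\label{sec:pfdl}

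(i) By \eqref{eq:SH}, we can take $\delta\asymp1/T$ and $H\lesssim T\phi_TL(\log T)^2$, and we have $\cA_T\lesssim\phi_T$. If $H\le H_*(n)/3$, apply Theorem \ref{thm:main} with $\kappa=2$. Otherwise $\phi_TL(\log T)^3\gtrsim1$, and the bound is trivial.

(ii) Let $p=\max_it_i/\beta_i^*$ and $u_T=T^{-1/(2+p)}$, so that $u_T^2=\phi_T$. A $\beta$-H\"older ball in $t$ variables has sup-norm entropy $O(u^{-t/\beta})$ at radius $u$ \cite{KT}. The map $\mathsf g_q\circ\dots\circ\mathsf g_{i+1}$ is H\"older with exponent $\beta_i^*/\beta_i$. Covering the $i$-th layer at radius $cu^{\beta_i/\beta_i^*}$ shows that $\cG$ has entropy $O(u^{-p})$ at radius $u\le F_0$.

Take a minimal $u_T$-net of $\cG$, and replace each element by a network within $O(u_T)$ of it, using \eqref{eq:SH}. Call the result $\fF_T$. Then $\log\#\fF_T\lesssim T\phi_T$ and $\cA_T\lesssim\phi_T$. Put $Z=|\wh f_T-f^*|$. Lemma \ref{lem:mart} with $\delta=0$ gives
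\begin{equation}\label{eq:emp}
E[\nu_T(Z^2)]\lesssim\Delta_T+\phi_T .
\end{equation}

For a large constant $C_2$ and $C_2u_T\le u\le F_0$, a $(u/2)$-net $\{f_k\}$ of $\cG$ is a $u$-net for $\fF_T$. Its entropy is $O(u^{-p})$, which is below $H_*(n)/3$ for large $T$. If $\|f_k-\wh f_T\|_\infty\le u$, then
\[
\{Z>3u\}\subset\{|f_k-f^*|>2u\}\subset\{Z>u\}.
\]
Apply Lemma \ref{lem:key} to the period averages of the indicators of the middle sets, with $\theta=1/3$ and $\omega=1/2$. This gives
\[
E[\nu(Z>3u)]\le2E[\nu_T(Z>u)]+Cu^{-p}T^{-1}\log T .
\]
Multiply by $18u$ and integrate. Since $Z\le2F_0$,
\[
E[\nu(Z^2)]\le9C_2^2\phi_T+18E[\nu_T(Z^2)]+\frac{C\log T}T\int_{C_2u_T}^{F_0}u^{1-p}\,du .
\]
The last term is $O(T^{-1}(\log T)^2+\phi_T^2\log T)=o(\phi_T)$. Together with \eqref{eq:emp}, this proves (ii). \qed

\section{A mixing sequence with long runs and proof of Theorem \ref{thm:low}}\label{sec:lower}

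Let $\rho(\cB,\cB')$ be the supremum of the correlations between square integrable variables measurable with respect to $\cB$ and $\cB'$. Then $\alpha\le\rho$.

\begin{proposition}\label{prop}
Let $K,\gamma>0$ and $A>1$. There is a function $Q$ with $Q(m)/H_*(m)\to A$ as $m\to\infty$ and with the following property. For every $n$ there is a stationary $\{0,1\}$-valued sequence $(\xi_j)_{j\in\mathbb Z}$ such that
\begin{enumerate}
\item[(a)] $P[\xi_1=1]=1/2$;
\item[(b)] $\rho(\sigma[\xi_j;j\le0],\sigma[\xi_j;j>g])\le Ke^{-\gamma g}$ for all $g\in\mathbb Z_+$;
\item[(c)] $P[\xi_1=\dots=\xi_n=1]\ge e^{-Q(n)}/81$;
\item[(d)] $P\big[\sum_{j=1}^n(1-\xi_j)\le(n-m)/2+1\big]\ge e^{-Q(m)}/(729n)$ for $1\le m\le n$.
\end{enumerate}
\end{proposition}

We start from fair coin tossing and add a signed measure on every long interval. This measure raises the probability that the interval contains only ones. It vanishes when the coordinates in any sufficiently long subinterval are summed out, and this yields mixing. The main point is to show that the sum of all these signed measures is positive.

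\subsection{The cost of a run}

Put $B=2A\gamma\log2$, and fix $\gamma<\gamma_1<\gamma_2<A\gamma$. Choose $0<\ep\le\frac1{10}\wedge\frac1B$ so small that
\begin{equation}\label{eq:eps}
(2-2^\ep)A\gamma\ge2^\ep(1+\ep)(1+3\ep)\gamma_2 .
\end{equation}
Let $m_0$ be a large integer. All requirements on $m_0$ will be independent of $n$. With $m_1=m_0(\ep B)^{-1/\ep}\ge m_0$, define $Q(0)=0$ and $Q(x)=x\chi(x)$, where
\[
\chi(x)=\begin{cases}(x/m_0)^{-\ep},&0<x\le m_1,\\ B/\{\ep^{-1}+\log(x/m_1)\},&x\ge m_1.\end{cases}
\]
Then $Q(m)\sim AH_*(m)$. The function $\chi$ is $C^1$, and
\[
\tau(x):=-x\chi'(x)/\chi(x)=\ep\wedge(\chi(x)/B)
\]
is nonincreasing. The derivative $Q'=\chi(1-\tau)$ is positive and decreasing, so $Q$ is increasing and concave. Moreover,
\begin{equation}\label{eq:half}
\chi(x)\ge2^{-\tau(x/2)}\chi(x/2),\qquad 2Q(x/2)\le2^\ep Q(x).
\end{equation}

For $m\ge m_0$, write $\bar\chi=\chi(m/2)$ and $\bar\tau=\tau(m/2)$, and set
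\[
g_m=(1+3\ep)m\bar\tau\log2,\qquad g_m'=(1+\ep)g_m\le m/4 .
\]
Whatever $m_0$ is, $\bar\chi/B\ge\bar\tau\ge1/(\ep^{-1}+\log m)$. Hence, if $m_0$ is large, then for all $m\ge m_0$
\begin{equation}\label{eq:large}
\ep g_m\ge m^{3/4}\ge6\sqrt m,\qquad \ep m\bar\chi\bar\tau\log2\ge m^{3/4}.
\end{equation}
From $Q(m)\ge2^{-\ep}mB\bar\tau$ and \eqref{eq:eps} we get
\begin{equation}\label{eq:Qg}
(1-2^{\ep-1})Q(m)\ge\gamma_2g_m' .
\end{equation}

We also need to know that removing $r\ge1$ long gaps from a run lowers its cost. For $l_0,\dots,l_r\ge0$,
\begin{equation}\label{eq:gain}
\sum_{i=0}^rl_i\le m-rg_m\quad\Longrightarrow\quad\sum_{i=0}^rQ(l_i)\le Q(m)-m^{3/4}.
\end{equation}
Indeed, the tangent at $m/2$ gives $Q(l)\le\frac m2\bar\chi\bar\tau+\bar\chi(1-\bar\tau)l$. Since $(1-\bar\tau)(1+3\ep)\ge1+\ep$ and $\log2>1/2$,
\[
\sum_iQ(l_i)\le m\bar\chi+m\bar\chi\bar\tau\Big\{\frac{r-1}2-r(1+\ep)\log2\Big\}
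\le m\bar\chi(1-\bar\tau\log2)-\ep m\bar\chi\bar\tau\log2 .
\]
Now use \eqref{eq:half} and \eqref{eq:large}.

\subsection{The weights}

For $m\ge m_0$, partition $\{1,\dots,m\}$ into consecutive {\it cells} with lengths in $[\sqrt m,3\sqrt m]$. For each cell, take the shortest union of consecutive cells that starts there and has length at least $g_m$, if one exists. Call these unions {\it windows}, and denote their set by $\mathcal W_m$. There are at most $\sqrt m$ cells and at most $\sqrt m$ windows. By \eqref{eq:large}, every subinterval of length at least $g_m'$ contains a window.

We define real functions $w$ and $p$ on binary words by recursion on the length $|x|$. Juxtaposition denotes concatenation, and $1^m$ is the word of $m$ ones. Put $p(\emptyset)=1$ and
\begin{equation}\label{eq:p}
p(x)=\sum_{x=x^{(1)}\cdots x^{(r)}}w(x^{(1)})\cdots w(x^{(r)}),
\end{equation}
where the sum is over all factorizations into nonempty words. We view a factorization as a tiling of $\{1,\dots,|x|\}$ by intervals. Formula \eqref{eq:p} has the form of a Boolean cumulant expansion \cite{SW}.

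Set $w(0)=w(1)=1/2$. For $m_0\le m\le n$ and a union $S$ of cells, define $\pi_{m,S}$ on $\{0,1\}^m$ as a product over the cells. A cell outside $S$ contributes the indicator that it contains only ones. A cell inside $S$ contributes $p(y)$ if its word has the form $0y0$, and zero otherwise. On words of length $m$, put
\begin{equation}\label{eq:w}
w=e^{-Q(m)}\sum_{\mathcal V\subset\mathcal W_m}(-1)^{\#\mathcal V}\pi_{m,\cup\mathcal V}.
\end{equation}
On all other lengths, put $w=0$. Only words shorter than $m$ enter the right-hand side of \eqref{eq:w}, so the recursion is well defined.

The following two facts hold by simultaneous induction on the length.
\begin{description}
\item[(W1)] The sum of $p$ over the words of any given length is $1$.
\item[(W2)] On words of length $m\ge m_0$, summing $w$ over the coordinates of any interval of length at least $g_m'$ gives zero.
\end{description}
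For (W2), take a window $W$ in the interval. Every cell factor has total mass $1$, by (W1) for shorter words. So the terms of \eqref{eq:w} indexed by $\mathcal V\not\ni W$ and by $\mathcal V\cup\{W\}$ cancel once $W$ is summed out. For (W1), note that by (W2) only the tiling by single sites contributes to the total mass.

We have $w(1^m)=e^{-Q(m)}$ for $m_0\le m\le n$, so all terms of $p(1^l)$ are nonnegative. Also $Q(l)\ge l$ for $l<m_0$. Hence
\begin{equation}\label{eq:ones}
p(1^{i+j})\ge p(1^i)p(1^j)>0,\qquad p(1^l)\ge e^{-Q(l)}\quad(l\le n).
\end{equation}

\subsection{Positivity}

\begin{lemma}\label{lem:pos}
If $m_0$ is large enough, then $p>0$ and
\begin{equation}\label{eq:super}
p(xy)\ge p(x)p(y)/9\qquad\text{for all words }x,y.
\end{equation}
Moreover, let $m_0\le m\le n$, and let $S$ be a possibly empty union of windows. Then, for all words with $|z|+|z'|=m$,
\begin{equation}\label{eq:dom}
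\pi_{m,S}(zz')\le18^{6\sqrt m}\exp\big(2^\ep Q(m)\big)\,p(z)p(z').
\end{equation}
\end{lemma}

\begin{proof}
Call a pair $(x,y)$ {\it clean} unless $x$ ends with $1$ and $y$ begins with $1$. We prove by induction on $M$ that $p>0$ on words of length at most $M$, and that
\begin{equation}\label{eq:clean}
|p(xy)-p(x)p(y)|\le\tfrac12p(x)p(y)\qquad\text{for clean pairs with }|xy|\le M.
\end{equation}
This is trivial for $M=1$. Assume it for $M$.

\smallskip
{\it Step 1: \eqref{eq:super} holds for $|xy|\le M$.} Write $x=u1^i$ and $y=1^jv$ with $i,j$ maximal. By \eqref{eq:clean} and \eqref{eq:ones},
\[
p(xy)\ge\tfrac14p(u)p(1^{i+j})p(v)\ge\tfrac14p(u)p(1^i)p(1^j)p(v)\ge\tfrac14\big(\tfrac23\big)^2p(x)p(y).
\]
With (W1), it follows that $18^{-|x|}\le p(x)\le1$ for $|x|\le M$.

\smallskip
{\it Step 2: a bound for $\pi_{m,S}(zz')$ when $|z|,|z'|\le M$ and $m\le M+1$.} We may suppose $\pi_{m,S}(zz')\ne0$. Divide $\{1,\dots,m\}$ into the cells of $S$ and the maximal intervals of $S^c$. Make one more cut between $z$ and $z'$. By Step 1, $p(z)p(z')$ is at least $9^{-\sqrt m}$ times the product of $p$ over the resulting pieces.

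An uncut cell of $S$ with word $0y0$ contributes at least $18^{-2}p(y)$ to this product. If such a cell is cut, its two pieces together contribute at least $18^{-3\sqrt m}\ge18^{-3\sqrt m}p(y)$. A piece of $S^c$ of length $l_i$ contributes at least $e^{-Q(l_i)}$. Thus
\begin{equation}\label{eq:pieces}
0\le\pi_{m,S}(zz')\le18^{6\sqrt m}\exp\Big(\sum_iQ(l_i)\Big)p(z)p(z').
\end{equation}

If $S$ has $r\ge1$ components, each has length at least $g_m$, and $S^c$ has at most $r+1$ components. If the pair $(z,z')$ is clean, no component of $S^c$ is cut. So \eqref{eq:gain} gives
\begin{equation}\label{eq:small}
\sum_iQ(l_i)\le Q(m)-m^{3/4}\qquad\text{if $S\ne\emptyset$ and $(z,z')$ is clean.}
\end{equation}
In every case the sum is at most $Q(m)$ before the additional cut. By concavity and \eqref{eq:half}, this cut multiplies it by at most $2^\ep$. So \eqref{eq:dom} holds for these words.

\smallskip
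{\it Step 3: the induction step.} Let $(x,y)$ be a clean pair of nonempty words with $|xy|=M+1$. Separating the tilings in which a tile crosses the junction, we obtain
\[
p(xy)-p(x)p(y)=\sum p(x')\,w(zz')\,p(y'),
\]
where the sum is over $x=x'z$ and $y=z'y'$ with $z,z'$ nonempty. The pair $(z,z')$ is clean. In particular $zz'$ contains a zero, so the term $\mathcal V=\emptyset$ of \eqref{eq:w} vanishes. With $m=|zz'|$, \eqref{eq:pieces} and \eqref{eq:small} give
\[
|w(zz')|\le2^{\sqrt m}18^{6\sqrt m}e^{-m^{3/4}}p(z)p(z').
\]
At most $m$ tiles of length $m$ cross the junction. By Step 1,
\[
|p(xy)-p(x)p(y)|\le81\sum_{m\ge m_0}m\,2^{\sqrt m}18^{6\sqrt m}e^{-m^{3/4}}\,p(x)p(y).
\]
For large $m_0$ this proves \eqref{eq:clean} for $M+1$. A word of length $M+1$ that contains a zero splits into a clean pair of nonempty words, so its weight $p$ is positive. The word $1^{M+1}$ is covered by \eqref{eq:ones}. This closes the induction, and Steps 1 and 2 now apply to all words.
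\end{proof}

\subsection{Proof of Proposition \ref{prop}}

By (W1) and Lemma \ref{lem:pos}, the restriction $p_M$ of $p$ to $\{0,1\}^M$ is a probability, and so is each $\pi_{m,S}$. Consider an interval at distance more than $n$ from both ends of $\{1,\dots,M\}$. To compute its marginal law under $p_M$, group the tilings according to the tiles that meet it. The other tiles sum to $1$ by (W1). Since tiles have length at most $n$, the result depends neither on $M$ nor on the position of the interval. These marginals define a stationary sequence $\xi$.

By (W2), long tiles do not contribute to the marginal of a single site. So each coordinate is a fair coin under every $p_M$, which proves (a). By \eqref{eq:super}, $P[\xi_1\cdots\xi_n=x]\ge p(x)/81$, and (c) follows from \eqref{eq:ones}. Under $p_{n-m}$, the number of zeros has mean $(n-m)/2$. By Markov's inequality, it is at most $(n-m)/2+1$ with probability at least $1/n$. Since $p(1^my)\ge e^{-Q(m)}p(y)/9$, we obtain (d).

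It remains to prove (b). By approximation, it suffices to bound the covariance under $p_M$ of two functions $f,f'$ of unit $L^2(p_M)$-norm. Here $f$ depends on the coordinates up to $s$, and $f'$ on those after $s+g$.

\smallskip
{\it The contribution of one tile.} Let $I$ be an interval of length $m\in[m_0,n]$. Let the cut between $c$ and $c+1$ lie inside $I$ or at one of its ends. Let $\phi$ and $\phi'$ have unit norm and depend on the coordinates up to $c$ and after $c$, respectively. Consider the probability $\Pi=p\otimes\pi_{m,S}\otimes p$ on $\{0,1\}^M$, with the middle factor placed on $I$. Put $D_m=18^{6\sqrt m}\exp(2^\ep Q(m))$. Lemma \ref{lem:pos} gives
\[
\Pi\le81D_m\,p_c\otimes p_{M-c},\qquad p_c\otimes p_{M-c}\le9p_M .
\]
Therefore $|\Pi(\phi\phi')|\le\Pi(\phi^2\phi'^2)^{1/2}\le81D_m^{1/2}$. By \eqref{eq:w} and \eqref{eq:Qg}, the tilings that contain the tile $I$ contribute to $p_M(\phi\phi')$ at most
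\[
t_m=81\cdot2^{\sqrt m}18^{3\sqrt m}e^{-\gamma_2g_m'}
\]
in absolute value. Since $g_m'\ge m^{3/4}$, the number $\eta=\sum_{m\ge m_0}mt_me^{\gamma_1g_m'}$ tends to $0$ as $m_0\to\infty$.

\smallskip
{\it The covariance.} Let $\Phi_u$ be the contribution to $p_M(f)$ of the tilings in which the tile containing $s$ ends at $s+u$. Let $\Phi_v'$ be the contribution to $p_M(f')$ of those in which the tile containing $s+g+1$ starts at $s+g+1-v$. Let $\Phi''$ be the contribution to $p_M(ff')$ of those in which one tile contains both sites. When the two sites lie in different tiles, the tiles between these two sum to $1$ by (W1). Hence
\[
p_M(f)=\sum_{u\ge0}\Phi_u,\qquad p_M(f')=\sum_{v\ge0}\Phi_v',\qquad p_M(ff')=\Phi''+\sum_{u+v\le g}\Phi_u\Phi_v'.
\]
We have $|\Phi_0|=|p_s(f)|\le3$, and likewise $|\Phi_0'|\le3$. By (W2), a tile of length $m\ge m_0$ contributes to $\Phi_u$ or $\Phi_u'$ only if $g_m'>u$, and to $\Phi''$ only if $g_m'>g$. Thus
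\[
|\Phi_u|\vee|\Phi_u'|\le\eta e^{-\gamma_1u}\quad(u\ge1),\qquad|\Phi''|\le\eta e^{-\gamma_1g}.
\]
For $\eta\le3$ it follows that
\[
|\mathrm{Cov}[f,f']|=\Big|\Phi''-\sum_{u+v>g}\Phi_u\Phi_v'\Big|
\le\eta e^{-\gamma_1g}+3\eta\sum_{j>g}(j+1)e^{-\gamma_1j}\le C(\gamma,\gamma_1)\,\eta\,e^{-\gamma g}.
\]
Taking $m_0$ large gives (b). \qed

\subsection{Proof of Theorem \ref{thm:low}}

Each example is built from a stationary sequence $(V_j)$ that satisfies \eqref{eq:M} and takes values in a finite set. We identify this set with a subset of $[0,1]$, and extend the intensities by $1$ outside it. Let $X_t=V_j$ on $((j-1)\h,j\h)$, and let $X$ take a fixed value at the multiples of $\h$. Given $X$, let $N$ be a Poisson process with intensity $\lambda^*(X_t)$. Include $\sigma[X]$ in the initial $\sigma$-field. The resulting law belongs to $\mathcal P$, and $\nu$ is the law of $V_1$. For every $\lambda>0$, the inequality $\log x\le2(\sqrt x-1)$ gives
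\begin{equation}\label{eq:hell}
U=\lambda-\lambda^*-\lambda^*\log(\lambda/\lambda^*)\ge\big(\sqrt\lambda-\sqrt{\lambda^*}\big)^2 .
\end{equation}

We use the theorem of Cs\'aki and Fischer \cite{CF}; see also \cite{Br}. It states that if the $\sigma$-fields $\cB_k\vee\cB_k'$ are independent, then $\rho(\bigvee_k\cB_k,\bigvee_k\cB_k')=\sup_k\rho(\cB_k,\cB_k')$. Consequently, any number of independent copies of the sequence in Proposition \ref{prop}, together with an independent i.i.d.\ sequence, jointly satisfy \eqref{eq:M}.

\medskip
{\it Proof of (i).} This is a hypercube argument with rarely visited states. Let $d=\lfloor\log_2\cN\rfloor\wedge n$. Let $(Z_j)_{j\in\mathbb Z}$ be i.i.d.\ on $\{0,\dots,d\}$ with $P[Z_j=i]=1/(4n)$ for $i\ge1$. Put $V_j=\max(Z_{j-\ell+1},\dots,Z_j)$, where
\[
\ell=\lfloor(2\gamma)^{-1}\log(n/d)\rfloor\ \text{ if }n/d\ge x_0,\qquad\ell=1\ \text{ otherwise.}
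\]
Here $x_0=x_0(K,\gamma)$ is so large that, in the first case, $\ell\ge1$ and $\ell d/n\le1\wedge Ke^{-\gamma\ell}$. In both cases $\ell d\le n$ and $\ell\gtrsim\log(e+n/d)$.

The coefficient in \eqref{eq:M} vanishes for $g\ge\ell-1$. Outside an event of probability at most $\ell d/(4n)$, the sequence $(V_i)_{i>j}$ equals a fixed function of $(Z_i)_{i>j}$. So the coefficient is always at most $\ell d/(4n)$, and \eqref{eq:M} holds.

Each state $i\ge1$ has $\nu(\{i\})\ge\ell/(8n)$, and is absent from $V_1,\dots,V_n$ with probability at least $1/2$. Let $\fF$ consist of the $2^d$ intensities with $\lambda(0)=1$ and $\lambda(i)\in\{1,2\}$ for $i\ge1$. Give $\fF$ the uniform prior. If state $i$ is absent, $\lambda^*(i)$ remains uniform given the data. By \eqref{eq:hell}, the Bayes risk is at least
\[
d\cdot\frac12\cdot\frac\ell{8n}\cdot\frac{(\sqrt2-1)^2}4\gtrsim\psi(d/n)\gtrsim\psi(H/n)\wedge1 .
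\]

{\it Proof of (ii).} Apply Proposition \ref{prop} with $1<A<\theta$. The state space is $\{0,1\}^\cN$, and $\fF$ consists of $\lambda_k(x)=1+x_k$, $k\le\cN$. Let $(\zeta_j)$ be fair coins, and let $\xi^1,\dots,\xi^\cN$ be copies of $\xi$, all independent. Under $P_k$, let $\lambda^*=\lambda_k$ and
\[
V_j^k=\zeta_j,\qquad V_j^l=\zeta_j+1-\xi_j^l\pmod2\quad(l\ne k).
\]
By (a), $\nu$ is uniform on $\{0,1\}^\cN$ under every $P_k$. Hence
\[
\big\|\sqrt{\lambda_k}-\sqrt{\lambda_l}\big\|_{L^2(\nu)}^2=(\sqrt2-1)^2/2\qquad(k\ne l).
\]

Call $k$ and $l$ equivalent if $V_j^k=V_j^l$ for all $1\le j\le n$. This relation is determined by the data. Equivalent indices assign the same probability to the observed $V_1,\dots,V_n$, by symmetry, and the same conditional law to $N$ on $[0,T]$. Under the uniform prior, the posterior is therefore constant on each equivalence class.

By \eqref{eq:hell} and the inequality $\|f-f_1\|^2+\|f-f_2\|^2\ge\frac12\|f_1-f_2\|^2$, the average loss of any estimate over a class with at least two elements is at least $(\sqrt2-1)^2/8$. By (c), the true index is alone in its class with probability at most
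\[
\exp\big(-(\cN-1)e^{-Q(n)}/81\big).
\]
This tends to $0$ uniformly over $H\ge\theta H_*(n)$. Since $(\sqrt2-1)^2/8>1/50$, (ii) follows.

\medskip
{\it Proof of (iii).} Choose $0<\theta_0<\theta_1<\theta$ with $\kappa(1-\theta_0)<1$. Apply Proposition \ref{prop} with $1<A<\theta/\theta_1$. Let $\cN=\lfloor e^{\theta H_*(n)}\rfloor$, and let $V=(\xi^k)_{1\le k<\cN}$ consist of independent copies of $\xi$. Take $\lambda^*\equiv1$, so that $N$ is independent of $X$.

Put $u=1-\log2$. For $1\le k<\cN$, the intensity $\lambda_k(x)=2-x_k$ has discrepancy $U_k(x)=u(1-x_k)$, and $\nu(U_k)=u/2$. Add the constant intensity $\lambda_0\in(1,2)$ whose discrepancy is $(1-\theta_0)u/2$. These $\cN$ functions form $\fF_T$, and $\cA_T=(1-\theta_0)u/2$.

Use (d) with $m=\lceil\theta_1n\rceil$, for which $Q(m)\sim A\theta_1H_*(n)$. With probability tending to one, some $k\ge1$ satisfies $\nu_T(U_k)\le(1-\theta_1)u/2+u/n$. Select such a $k$ as a function of $X$. Given $X$, the martingale terms of $T^{-1}\Psi_T$ at $\lambda_k$ and at $\lambda_0$ are centered and have variance $O(1/T)$. By \eqref{eq:dec}, with probability tending to one $\lambda_0$ is not a minimizer. Therefore $R_T\to u/2$, whereas $\kappa\cA_T=\kappa(1-\theta_0)u/2<u/2$. \qed

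\end{document}
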